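# ASM-GMM: Annealed Softmax Matching Learns Any Mixture of Two Gaussians in Polynomial Time from $\tilde O(d^2/\epsilon^2)$ Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning a mixture of two Gaussians in $\mathbb R^d$ to total variation error $\epsilon$ takes $\tilde\Theta(d^2/\epsilon^2)$ samples. The known estimators with this sample size run in exponential time, while the known polynomial-time algorithms need much higher powers of $d$ and $1/\epsilon$. We close this gap. We give a proper learning algorithm, Annealed Softmax Matching for Gaussian Mixture Models (ASM-GMM), which uses $\tilde O(d^2/\epsilon^2)$ samples and $\mathrm{poly}(d,1/\epsilon)$ time. It needs no assumption on weights, separation or condition numbers. Its main step comes from the GAT-GMM discriminator of Farnia, Wang, Das and Jadbabaie: freeze a softmax split of the space and match low-degree moments on both sides. We prove that this step contracts once the Bayes error between the components is below an absolute constant. We initialize it on a noisy copy of the data by a spectral method, and then remove the noise gradually.

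## 1 Introduction

Fitting a mixture of two Gaussians is among the oldest problems in statistics [2]. Its sample complexity is now understood. To learn such a mixture in $\mathbb R^d$ within total variation distance $\epsilon$, it suffices to have $\tilde O(d^2/\epsilon^2)$ samples [3], and even a single Gaussian requires $\Omega(d^2/\epsilon^2)$ [4]. The estimator of [3], however, searches through exponentially many candidates.

Polynomial-time algorithms have been available since the work of Kalai, Moitra and Valiant [5], at a much higher statistical cost. For example, the total variation guarantee of Hardt and Price [6] uses $\tilde O(d^{30}/\epsilon^{36})$ samples. With three or more components, lower bounds in restricted models of computation indicate that efficient algorithms cannot be sample-optimal [14, 15]. This leaves the case of two components: can one algorithm be both efficient and sample-optimal?

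We show that the answer is yes, up to logarithmic factors. Our starting point is an observation of Farnia, Wang, Das and Jadbabaie [1]. Their softmax-based discriminator compares the second moments of two distributions, together with moments weighted by one fixed function $\tanh(\mathbf d^T x)$. They prove that these statistics identify a symmetric, well-separated mixture with a shared covariance, even though the fixed split is not the true posterior.

We use the freedom in choosing the split to handle unequal covariances and arbitrarily unbalanced weights. The resulting update needs a warm start. Third and fourth moments provide one at the optimal sample size, but only when the components overlap. The two regimes meet, because the update requires only a *constant* amount of separation. We therefore add Gaussian noise to the data until both methods apply, and track the components while the noise is removed. Our contributions are:

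- Proving that softmax moment matching contracts by a factor governed by the Bayes error, uniformly over dimensions, weights and covariances,
- Showing that the third and fourth moments can be inverted stably when they are known only in operator norm,
- Combining the two into what is, to our knowledge, the first polynomial-time learner for arbitrary two-component mixtures with nearly optimal sample complexity.

## 2 Related Work

**Efficient Learning of General GMMs:** The algorithms of [5, 6] reduce the problem to one-dimensional projections. They also recover the individual components, which is more than density estimation asks. Kane [7] learns two Gaussians robustly by treating separated and overlapping components differently, using Hermite moments in the second case. We follow this division. The works [8, 9] extend robust learning to more components. All of these have polynomial sample complexity, and none attains $\tilde O(d^2/\epsilon^2)$.

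**Sample-efficient Special Cases:** Nearly optimal efficient algorithms are known for $d=1$ [10], and for opposite means with a known covariance [11, 12]. Davis, Díaz and Wang [13] cluster balanced, well-separated mixtures with a shared unknown covariance from $\tilde O(d^2)$ samples. Like [20], they apply a spectral method to fourth moments, as does our initialization.

**Local Refinement:** Local convergence of EM under separation is studied in [17, 18], for spherical or shared covariances. Besides [1], the closest precedent for our update is the iteration of Regev and Vijayaraghavan [16], which matches moments over fixed regions for spherical mixtures. Carrying warm starts through decreasing noise levels appears in the work of Gatmiry, Kelner and Lee [19] on identity-covariance mixtures.

## 3 Preliminaries

### 3.1 Gaussian Mixture Models

A *weighted Gaussian* is a positive multiple of a nondegenerate Gaussian density. The data density is $P=f_1+f_2$, where $f_i=w_ip_i$, $p_i=\mathcal N(\mu_i,\Sigma_i)$ and $w:=w_2\le 1/2$. For a pair $g=(g_1,g_2)$ of weighted Gaussians, define
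$$\operatorname{err}(g)=\|f_1-g_1\|_1+\|f_2-g_2\|_1,\qquad P_e=\tfrac12\int\min(p_1,p_2).$$
Thus $P_e$ is the Bayes error under equal priors.

The letters $c,C$ and the symbols $\lesssim,\asymp$ denote or hide positive constants that do not depend on $d$, $w$ or $\epsilon$. Running time counts real arithmetic operations, with eigendecompositions and Gaussian sampling as primitives.

Let $\mathcal Q$ be the space of polynomials of degree at most two. We use Gaussian hypercontractivity: under any Gaussian law, a polynomial $h$ of degree $m$ satisfies $\|h\|_{L^k}\le(k-1)^{m/2}\|h\|_{L^2}$ for $k\ge2$.

**Lemma 1.** *Let $f=ap$ and $g=vq$, with $p=\mathcal N(\mu,\Sigma)$ and $q=\mathcal N(m,\Gamma)$. If one of the following quantities is at most $ca$, then all four agree up to constant factors:*

1. $\|f-g\|_1$,
2. $\|(f-g)/q\|_{L^2(q)}$,
3. $|a-v|+a\|\Sigma^{-1/2}(m-\mu)\|+a\|\Sigma^{-1/2}(\Gamma-\Sigma)\Sigma^{-1/2}\|_F$,
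4. $\sup\{\int h(f-g):h\in\mathcal Q,\ \mathbb E_ph^2\le1\}$.

*In that case $\|p/q\|_{L^2(q)}\le2$, $\|q/p\|_{L^2(p)}\le 2$, and $\mathbb E_ph^2\asymp\mathbb E_qh^2$ on $\mathcal Q$. Moreover, every linear functional on $\mathcal Q$ within $ca$ of $h\mapsto\int hf$, in the norm of item 4, equals $h\mapsto\int hg$ for a unique weighted Gaussian $g$.*

*Proof.* See Appendix A.1.

### 3.2 Forms and Hermite Moments

We identify a form (a homogeneous polynomial) in $t\in\mathbb R^d$ with its symmetric tensor, and use the Frobenius inner product and norm. Linear forms are then vectors, and quadratic forms are symmetric matrices.

**Lemma 2 (Bombieri's inequality, [23]).** *Real or complex forms $A,B$ of degrees $j,k$ satisfy*
$$\binom{j+k}{k}^{-1/2}\|A\|\|B\|\le\|AB\|\le\|A\|\|B\|.$$

Define the contraction $T[A]$ by $\langle T[A],B\rangle=\langle T,AB\rangle$. For $T$ of degree $m\in\{3,4\}$, the *flattening* of $T$ is the map $A\mapsto T[A]$ on forms of degree $m-2$. Its Hilbert–Schmidt norm is $\|T\|$. We write $\|T\|_*$ for its operator norm.

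Let $H_m(x)$ be the part of $\exp(\langle t,x\rangle-\|t\|^2/2)$ of degree $m$ in $t$, and let $F_m(P)=\mathbb E_PH_m(X)$. With $L_i=\langle\mu_i,t\rangle$ and $R_i=\frac12t^T(\Sigma_i-I)t$, we have $\sum_mF_m=\sum_iw_ie^{L_i+R_i}$. Hence
$$F_m=\sum_{i=1}^2w_i\sum_{j\le m/2}\frac{L_i^{m-2j}R_i^j}{(m-2j)!\,j!}.\tag{1}$$

Under the standard Gaussian density $\varphi$, the polynomials $\langle H_m,A\rangle$ are orthogonal for different $m$ and have second moment $\|A\|^2/m!$. For mixtures $P,Q$ whose component covariances are $\prec2I$, Cauchy–Schwarz and Parseval's identity give
$$\|P-Q\|_1^2\le\int\frac{(P-Q)^2}{\varphi}=\sum_m m!\,\|F_m(P)-F_m(Q)\|^2.\tag{2}$$

## 4 A Softmax-based Update for Separated Components

Given estimates $g_i=v_iq_i$ with $q_i$ a Gaussian density, define the split
$$r_i=\frac{q_i}{q_1+q_2}.$$
The function $\log(q_1+q_2)$ is a log-sum-exp of two quadratics, the building block of the discriminator in [1]. Its derivatives in the coefficients of the $i$-th quadratic are the functions $hr_i$ with $h\in\mathcal Q$. Since $r_1+r_2=1$ and $r_1-r_2=\tanh(\frac12\log(q_1/q_2))$, these functions test plain and $\tanh$-weighted moments.

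We deliberately leave the weights $v_i$ out of the split. The posterior used by EM can assign almost all of a light component to the heavy one, even when $P_e$ is a small constant.

Let $V=v_1+v_2$. Draw $X_1,\dots,X_n$ from $P$, and simulate $X_1',\dots,X_n'$ from $(g_1+g_2)/V$. Define $g_i^+$ as the weighted Gaussian satisfying
$$\int hg_i^+=\int hg_i+\frac1n\sum_{k=1}^n\Big[(hr_i)(X_k)-V\,(hr_i)(X_k')\Big]\qquad\text{for all }h\in\mathcal Q.\tag{3}$$

**Theorem 1.** *Suppose $E=\operatorname{err}(g)\le cw$ and $0<\eta\le cw$. With probability at least $1-Cd^2/(n\eta^2)$, the pair $g^+$ exists and*
$$\operatorname{err}(g^+)\le C\,(P_e+E/w)^{1/4}E+C\eta.$$

*Proof.* See Appendix A.2.

The contraction factor involves neither the dimension nor the covariances. The weight enters only through the size of the basin of attraction.

## 5 A Spectral Initialization for Overlapping Components

**Condition 1.** *With $\bar\Sigma=(\Sigma_1+\Sigma_2)/2$ and a constant $K$,*
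$$\Sigma_1,\Sigma_2\succeq\bar\Sigma/K,\qquad\|\bar\Sigma^{-1/2}(\mu_2-\mu_1)\|^2\le K,\qquad\|\bar\Sigma^{-1/2}(\Sigma_2-\Sigma_1)\bar\Sigma^{-1/2}\|_F\le K.$$

Consider a mixture with mean zero and identity covariance. Put $u=w(1-w)$, $\beta=1-2w$, $\gamma=(1-u)/36$, and
$$\ell=L_2-L_1,\qquad\bar s=R_2-R_1,\qquad s=\bar s+\beta\ell^2/6.$$
The triple $(w,\ell,s)$ determines the mixture through
$$L_1=-w\ell,\quad L_2=(1-w)\ell,\quad R_1=-w\bar s-\tfrac u2\ell^2,\quad R_2=(1-w)\bar s-\tfrac u2\ell^2.\tag{4}$$

With $x=\ell+\bar s$, we have $\log\sum_mF_m=L_1+R_1+\log(1-w+we^x)$. The last term expands as
$$wx+\frac{u}{2}x^2+\frac{u\beta}{6}x^3+\frac{u(1-6u)}{24}x^4+\cdots.$$
Since $F_1=F_2=0$, collecting degrees three and four gives $F_3=uT_3$ and $F_4=uT_4$, where
$$T_3=\ell s,\qquad T_4=\tfrac12s^2+\tfrac\beta3\ell^2s-\gamma\ell^4.\tag{5}$$

With $\tilde O(d^2)$ samples, the empirical versions of these tensors are accurate in $\|\cdot\|_*$ but not in Frobenius norm. The next result shows that this is enough.

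**Proposition 1.** *Let $\frac12\le\max(\|\ell\|^2,\|s\|)\le1$ and $0<\xi\le\theta$. Suppose we are given $w,\xi,\theta$ and forms $\hat T_3,\hat T_4$ with $\|\hat T_3-T_3\|_*\le\xi$ and $\|\hat T_4-T_4\|_*\le\theta$. In time $\mathrm{poly}(d,1/\xi)$ one can list $(2+1/\xi)^{O(1)}$ pairs $(\hat\ell,\hat s)$, one of which satisfies*
$$\|\hat\ell-\ell\|+\|\hat s-s\|\lesssim\min(\theta,1),\qquad\|\hat\ell\hat s-\ell s\|\lesssim\xi.$$

*Proof.* See Appendix A.3.

The second bound matters when the components nearly coincide. After rescaling we then have $\xi\ll\theta$, and the rate $\epsilon^{-2}$ requires fitting the third moment more accurately than the parameters can be estimated.

**Theorem 2.** *Let $P$ satisfy Condition 1, let $\eta\le c_Kw$, and let $n\ge C_Kd^2\eta^{-2}\log^3(d/\eta)$. From $2n$ samples one can list $\eta^{-O(1)}$ pairs $g$ in time $\mathrm{poly}(n)$, such that with probability at least $0.95$ one of them satisfies $\|g_1+g_2-P\|_1\le C_K\eta$. If $P_e\le1/4$, this pair also satisfies $\operatorname{err}(g)\le C_K\eta$.*

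*Proof.* See Appendix A.4.

## 6 ASM-GMM: Guarantees for Arbitrary Two-component GMMs

We use two published subroutines.

- *Robust Gaussian estimation* [25]. Given $\tilde O(d^2/\epsilon^2)$ samples of an unknown Gaussian, of which an $\epsilon$-fraction has been replaced arbitrarily, a polynomial-time algorithm returns a Gaussian within total variation distance $O(\epsilon\log^{3/2}(1/\epsilon))$, with probability $0.99$.
- *The Scheffé tournament* [26, 10]; see [27] for a faster version. Suppose we can sample and evaluate $M$ densities, one of which is within $\epsilon$ of $P$. From $O(\epsilon^{-2}\log(M/\delta))$ samples, a polynomial-time algorithm selects one within $O(\epsilon)$ of $P$, with probability $1-\delta$.

Set $\eta=c\epsilon$, and draw samples in batches of size $n=\lceil Cd^2\eta^{-2}\log^3(d/\eta)\rceil$. Each step below uses fresh batches for each noise level, shared by all candidates. A candidate is discarded if its parameters become invalid.

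1. Change coordinates so that the first batch has identity empirical covariance. Let $\tau_0=Cd/\epsilon$ and $\tau_j=2^{-j}\tau_0$, up to the first index $J$ with $\tau_J\le n^{-32}$. Set $\tau_{J+1}=0$. *Level $j$* is the mixture $P*\mathcal N(0,\tau_jI)$, which we sample by adding noise.
2. Run the algorithm of Theorem 2 at every level.
3. Carry each resulting pair through all later levels. To pass from level $j$ to $j+1$, subtract $(\tau_j-\tau_{j+1})I$ from both covariances and apply (3) once. Keep all pairs at level $J+1$.
4. For each pair at level $J$, label each point $X$ of a new batch by $\arg\max_iq_i(X+\sqrt{\tau_J}Z)$, with independent $Z\sim\mathcal N(0,I)$. Keep the pair given by the empirical weights, means and covariances of the two classes of points $X$.
5. Add the output of the robust Gaussian estimator, run with corruption level $2\epsilon$.

Repeat these steps $O(\log(1/\delta))$ times. Normalize every kept candidate to have mass one, and select among them by the tournament.

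**Theorem 3.** *Let $P$ be any mixture of two nondegenerate Gaussians on $\mathbb R^d$, and let $\epsilon,\delta\in(0,1/2)$. Run with its accuracy parameter reduced by a polylogarithmic factor, ASM-GMM uses*
$$\frac{d^2}{\epsilon^2}\cdot\mathrm{polylog}(d/\epsilon)\cdot\log(1/\delta)$$
*samples and $\mathrm{poly}(d,1/\epsilon,\log(1/\delta))$ time. With probability at least $1-\delta$, it returns a mixture $\hat P$ of at most two Gaussians with $d_{\rm TV}(\hat P,P)\le\epsilon$.*

*Proof.* See Appendix A.5.

**Remark 1.** By [4], the dependence on $d$ and $\epsilon$ is optimal up to logarithms. The theorem is unlikely to extend to three components. Three parallel, nearly flat Gaussians can match five moments of a single Gaussian [14], and sum-of-squares lower bounds for such instances hold up to almost $d^3$ samples [15].

**Remark 2.** The exponent of $1/\epsilon$ in the running time is a large absolute constant. We have not optimized it and make no claim about practical speed.

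## Appendix A: Proofs

### A.1 Proof of Lemma 1

By [21, 22],
$$d_{\rm TV}(p,q)\asymp\min\{1,\ \|\Sigma^{-1/2}(m-\mu)\|+\|\Sigma^{-1/2}(\Gamma-\Sigma)\Sigma^{-1/2}\|_F\}.$$
Also $\|f-g\|_1\asymp|a-v|+a\|p-q\|_1$. This compares items 1 and 3, and shows that $f$ and $g$ may be interchanged.

Item 1 is at most item 2 by Cauchy–Schwarz. For the converse, take coordinates in which $q=\varphi$ and $\Sigma=\operatorname{diag}(1+x_j)$. Then
$$\int p^2/q=\prod_j(1-x_j^2)^{-1/2}e^{\mu_j^2/(1-x_j)}=1+O(\|x\|^2+\|\mu\|^2).$$
This bounds item 2 and the likelihood ratios. By hypercontractivity, $\mathbb E_ph^2\le\|p/q\|_{L^2(q)}\|h\|_{L^4(q)}^2\lesssim\mathbb E_qh^2$, and the reverse bound follows by symmetry.

Finally, take coordinates in which $p=\varphi$. Item 4 is the Euclidean norm of
$$\big(v-a,\ \ vm,\ \ v(\Gamma+mm^T-I)/\sqrt2\big).$$
Any such vector of norm at most $ca$ can be solved uniquely for $v>0$, $m$ and $\Gamma\succ0$, and its norm is comparable to item 3. ∎

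### A.2 Proof of Theorem 1

Write $k_i=(f_i-g_i)/q_i$. By Lemma 1, $\|k_i\|_{L^2(q_i)}\lesssim E$. Let
$$\omega=r_1q_2=r_2q_1\le\min(q_1,q_2).$$
Then $\int\omega\le2P_e+\sum_i\|p_i-q_i\|_1\le2(P_e+E/w)$.

Fix $i$, let $j$ be the other index, and take $h\in\mathcal Q$ with $\mathbb E_{q_i}h^2\le1$. The expectation of the right side of (3), minus $\int hf_i$, equals
$$\int h\big[r_i(f_j-g_j)-r_j(f_i-g_i)\big]=\int h\,(k_j-k_i)\,\omega.$$
By Hölder's inequality and hypercontractivity, its absolute value is at most
$$\Big(\int\omega\Big)^{1/4}\|h\|_{L^4(q_i)}\big(\|k_1\|_{L^2(q_1)}+\|k_2\|_{L^2(q_2)}\big)\lesssim(P_e+E/w)^{1/4}E.$$

For the variance, note that $r_iq_l\le q_i$ for both $l=1,2$. Hence
$$\int h^2r_i^2f_l\le\Big(\int h^4r_iq_l\Big)^{1/2}\|f_l/q_l\|_{L^2(q_l)}\lesssim1,\qquad\int h^2r_i^2g_l\le v_l\lesssim1.$$
Sum over an $L^2(q_i)$-orthonormal basis of $\mathcal Q$, which has $O(d^2)$ elements. The centered part of the functional (3) then has expected squared norm $O(d^2/n)$. By Markov's inequality, its norm is at most $\eta$ with the stated probability.

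The norms of $L^2(q_i)$ and $L^2(p_i)$ are comparable on $\mathcal Q$. So the functional (3) is within $O((P_e+E/w)^{1/4}E+\eta)$ of $h\mapsto\int hf_i$, in the norm of item 4. Lemma 1 now gives both the existence of $g_i^+$ and the bound. ∎

### A.3 Proof of Proposition 1

We need three lemmas. The derivative of $T=(T_3,T_4)$ at $(\ell,s)$, in a direction $(e,E)$, is
$$D_3=es+\ell E,\qquad D_4=(e\ell)\big(\tfrac{2\beta}3s-4\gamma\ell^2\big)+E\big(s+\tfrac\beta3\ell^2\big).\tag{6}$$

**Lemma 3.** *Suppose $\max(\|\ell\|^2,\|s\|)\asymp1$, and let $(e,E)$ be forms of degrees $(1,2)$ or $(0,1)$. Then $\|e\|+\|E\|\lesssim\|D_3\|+\|D_4\|$.*

*Proof.* Regard (6) as a $2\times2$ linear system for $(e,E)$. Using $\beta^2=1-4u$, its determinant is
$$\Delta=s^2-\tfrac\beta3\ell^2s+4\gamma\ell^4=\bar s^{\,2}+\tfrac1{12}\ell^4=\Big(\bar s+\tfrac{\mathrm i}{\sqrt{12}}\ell^2\Big)\Big(\bar s-\tfrac{\mathrm i}{\sqrt{12}}\ell^2\Big).$$
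Lemma 2 gives $\|\Delta\|\gtrsim\|\bar s\|^2+\|\ell\|^4\gtrsim1$. By Cramer's rule,
$$\Delta e=(s+\tfrac\beta3\ell^2)D_3-\ell D_4,\qquad\Delta E=sD_4-(\tfrac{2\beta}3\ell s-4\gamma\ell^3)D_3.$$
Apply the lower bound of Lemma 2 on the left and its upper bound on the right. ∎

**Lemma 4.** *For every $\kappa>0$ there is $\theta_0>0$ such that, if $\theta\le\theta_0$, one can list $O_\kappa(1)$ pairs in polynomial time, one of which is within $\kappa$ of $(\ell,s)$.*

*Proof.* Let $\lambda$ be a small constant and suppose $\theta\le\lambda$. Let $\mathcal U$ be spanned by the eigenvectors of the flattening of $\hat T_4$ whose eigenvalues exceed $2\lambda$ in modulus. Let the symmetric matrices $U_j$ form an orthonormal basis of $\mathcal U$. Let $\mathcal V\subset\mathbb R^d$ be spanned by

- the singular vectors of the flattening of $\hat T_3$ with singular values above $2\lambda$, and
- the eigenvectors of $\sum_jU_j^2$ with eigenvalues above $\lambda^2$.

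Since $\|T_3\|,\|T_4\|\lesssim1$, Weyl's inequality gives $\dim\mathcal U\lesssim\lambda^{-2}$. Together with $\operatorname{tr}\sum_jU_j^2=\dim\mathcal U$, it also gives $\dim\mathcal V\lesssim\lambda^{-4}$.

Take a unit vector $z\perp\mathcal V$. Then $\|T_3[z]\|\le3\lambda$. For any linear form $y$, the projection of $zy$ onto $\mathcal U$ has squared norm $\sum_j(y^TU_jz)^2\le\lambda^2\|y\|^2$. The flattening of $T_4$ has norm at most $3\lambda$ on $\mathcal U^\perp$. Therefore $\|T_4[zy]\|\lesssim\lambda\|y\|$.

By the chain rule, $mT_m[z]=\partial_zT_m$ is given by (6) with $(e,E)=(\partial_z\ell,\partial_zs)$. In particular, $T_4[z]=y_1B_1+y_2B_2$ with bounded linear forms $y_k$ and bounded quadratic forms $B_k$. Thus
$$\|T_4[z]\|^2=\sum_k\langle T_4[zy_k],B_k\rangle\lesssim\lambda.$$
Let $S$ be the matrix of $s$. Lemma 3 now gives
$$|\langle\ell,z\rangle|+\|Sz\|\lesssim\sqrt\lambda\qquad\text{for all unit }z\perp\mathcal V.\tag{7}$$

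Put $\nu=\lambda^{1/3}$. Split $S=S'+S''$ spectrally, where $S''$ contains the eigenvalues of modulus at most $\nu$. The rank of $S'$ is at most $\nu^{-2}$. By (7), $S'$ is within $O(\sqrt\lambda/\nu)$ of $\operatorname{Sym}^2\mathcal V$ in Frobenius norm. If $\|S''\|_F\le\nu^{1/3}$, then $S$ is within $O(\lambda^{1/9})$ of that space.

Otherwise, we use the identity
$$(AB)[M]=\tfrac16\big(\langle A,M\rangle B+\langle B,M\rangle A\big)+\tfrac13(AMB+BMA)$$
for quadratic forms, where the left side has a product of forms and the right side has matrix products. It gives
$$T_4[S'']=\tfrac16\|S''\|_F^2\big(S+\tfrac\beta3\ell\ell^T\big)+O(\nu)$$
in Frobenius norm. The left side is within $3\lambda$ of $\mathcal U$. So $S+\frac\beta3\ell\ell^T$ is within $O(\nu^{1/3})$ of $\mathcal U$.

In both cases, $(\ell,s)$ is within $O(\lambda^{1/9})$ of $\mathcal V\times(\mathcal U+\operatorname{Sym}^2\mathcal V)$. This space has dimension $O_\lambda(1)$. Choose $\lambda$ small in terms of $\kappa$, and output a $\kappa/2$-net of its ball of radius two. ∎

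**Lemma 5.** *Let $G=\ell s$ with $\ell\ne0$ linear, $s$ quadratic and $\|\ell\|,\|s\|\le1$. Suppose $\|\hat G-G\|_*\le\xi$. Put $z=\ell/\|\ell\|$ and $b=1/40$.*

*(a) If $\|G\|\ge10\xi$, one of the (at most) $100$ leading singular vectors $v\in\mathbb R^d$ of $\hat G$ has $|\langle v,z\rangle|\ge b$.*

*(b) Given a unit vector $y_0$ with $|\langle y_0,z\rangle|\ge b$, one can list $(2+1/\xi)^{O(1)}$ unit vectors in polynomial time. One of them, $y$, satisfies $|\langle y,z\rangle|\ge|\langle y_0,z\rangle|$ and $\|G-yB\|\le10\xi$ for some quadratic form $B$.*

*Proof.* (a) Rescale so that $\|G\|=1$ and $\xi\le0.1$. By Lemma 2,
$$1=\|\ell\|\langle G[z],s\rangle\le\sqrt3\,\|G[z]\|.$$
Thus $\|\hat G[z]\|\ge0.475$. The largest singular value of $\hat G$ is at most $1.1$, and those after the hundredth are at most $0.2$. So the projection of $z$ on the leading $100$ singular vectors has norm at least $1/4$, which proves (a).

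(b) Let $\Pi_y$ be the projection onto $y^\perp$. The form $G-G\circ\Pi_y$ is divisible by $y$, so it suffices to reach $\|G\circ\Pi_y\|\le10\xi$.

Put $x_j=(1-b^3/4)^{j/2}$ and start from $y=y_0$. At stage $j\ge0$, branch over at most $201$ options. Either keep $y$, or replace it by the normalization of $y+tv$. Here $t=\pm bx_j/2$, and $v\in y^\perp$ is one of the $100$ leading singular vectors of $\hat G\circ\Pi_y$.

We exhibit a branch on which $x:=\|\Pi_yz\|$ never increases, and on which $x\le x_j$ at stage $j$ until the goal is reached. If the goal has been reached, or if $x\le x_{j+1}$, keep $y$.

Otherwise $x>x_j/2$. Apply (a) to $G\circ\Pi_y=(\ell\circ\Pi_y)(s\circ\Pi_y)$. It gives a vector $v$ with $|\langle v,z\rangle|\ge bx\ge|t|$. Let $h=|\langle y,z\rangle|\in[b,1]$. For the right sign of $t$, the squared distance from $z$ to the line through $y+tv$ is at most
$$\|\Pi_yz-t\langle y,z\rangle v\|^2\le x^2-2ht^2+h^2t^2\le x^2-b^3x_j^2/4\le x_{j+1}^2.$$
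Since $\|G\circ\Pi_y\|\le x$, the goal is reached within $O(\log(2+1/\xi))$ stages. ∎

We now prove the proposition. The algorithm lists the outputs of all the cases below.

**Estimating the parameters.** Fix a small constant $\kappa$, and suppose $\theta\le\theta_0$ for a sufficiently small constant $\theta_0$. Let $x=(\ell,s)$, and let $x^{(0)}$ be the pair from Lemma 4. Let $D$ be the derivative (6) at $x^{(0)}$. Iterate
$$x^{(k+1)}=x^{(k)}+(D^TD)^{-1}D^T\big(\hat T-T(x^{(k)})\big).$$
By Lemmas 2 and 3, the singular values of $D$ are of order one. For a unit direction $(e,E)$, each $D_m$ in (6) is a sum of two products of bounded forms of degrees $2$ and $m-2$. Therefore $\|D^T(\hat T-T(x))\|\lesssim\theta$.

By Lemma 2, the second derivative of $T$ is $O(1)$ on bounded sets. So, as long as $\|x^{(k)}-x\|\le\kappa$,
$$\|x^{(k+1)}-x\|\le C\kappa\|x^{(k)}-x\|+C\theta.$$
Take $C\kappa\le1/2$ and $C\theta_0\le\kappa/2$. After $O(\log(1/\theta))$ steps we obtain a pair $(\ell_0,s_0)$ within $O(\theta)$ of $(\ell,s)$.

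**Fitting the cubic.** For a nonzero form $A$ of degree one or two, let $\hat T_3/A$ be the form $B$ minimizing $\|\hat T_3-AB\|$. Multiplication by $A$ has singular values of order $\|A\|$. Its adjoint maps $\hat T_3-T_3$ to a form of norm at most $\xi\|A\|$. Hence, for every $B$,
$$\|\hat T_3/A-B\|\lesssim\frac{\xi+\|T_3-AB\|}{\|A\|}.\tag{8}$$

*Case $\theta>\theta_0$.* Any bounded pair satisfies the first claim of the proposition. If $\|T_3\|<10\xi$, the pair $(0,0)$ also satisfies the second. Otherwise, the two parts of Lemma 5 give a unit vector $y$ and a form $B$ with $\|T_3-yB\|\le10\xi$ and $\|B\|\lesssim1$. By (8), the pair $(y,\hat T_3/y)$ works.

*Case $\theta\le\theta_0$.* Put $a=\|\ell\|$. If $a\ge1/2$, set $\ell_1=\ell_0$. If not, then $\|s\|\ge1/2$, and we set $\ell_1=\hat T_3/s_0$. In both cases $\|\ell_1-\ell\|\lesssim\xi+a\theta$, by (8) in the second. If $a\theta\le\xi$, the pair $(\ell_1,s_0)$ works.

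If $a\theta>\xi$, then $\|\ell_1-\ell\|\lesssim a\theta$. Apply Lemma 5(b) with $y_0=\ell_1/\|\ell_1\|$, and let $\hat\ell$ be the projection of $\ell_1$ on the line through $y$. That line makes an angle $O(\theta)$ with $\ell$, so $\|\hat\ell-\ell\|\lesssim a\theta$ and $\|\hat\ell\|\asymp a$.

Set $\hat s=\hat T_3/\hat\ell$. Taking $B=s$ in (8) gives $\|\hat s-s\|\lesssim\theta$. Taking instead a form $B$ with $\|T_3-\hat\ell B\|\le10\xi$ gives $\|\hat\ell\hat s-T_3\|\lesssim\xi$. ∎

### A.4 Proof of Theorem 2

Constants in this proof may depend on $K$.

**Standardization.** Condition 1 gives $\operatorname{Cov}(P)\asymp\bar\Sigma$. By (4), in coordinates where $P$ has mean zero and identity covariance,
$$\|\mu_i\|\lesssim1,\qquad\|\Sigma_i-I\|_F\lesssim1,\qquad\Sigma_i\succeq cI.\tag{9}$$
Under (9), formula (1) shows that $\|F_m(p_i)\|\lesssim1$ for $m\le8$. Expanding in Hermite polynomials, we get $|\mathbb E_{p_i}h|\lesssim\|h\|_{L^2(\varphi)}$ for every $h$ of degree at most eight. Applying this to squares and using hypercontractivity gives
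$$\mathbb E_{p_i}\langle H_m,A\rangle^2\lesssim\|A\|^2\qquad(m\le4).\tag{10}$$

In particular, the empirical mean and covariance of $n$ samples have Euclidean and Frobenius errors $O(d/\sqrt n)$ with probability $0.99$. Standardize by these estimates. Then (9) and (10) still hold, and the mean and covariance of $P$ are within $O(\eta)$ of $0$ and $I$.

Let $P^\circ$ be the mixture with mean zero, identity covariance, the same differences $\mu_2-\mu_1$ and $\Sigma_2-\Sigma_1$, and weight $w$ rounded down to a multiple of $\eta$. Its parameters are within $O(\eta)$ of those of $P$. So its weighted components are within $O(\eta)$ of $f_1,f_2$ in $L^1$, and its moments $F_3,F_4$ are within $O(\eta)$ of those of $P$.

It therefore suffices to approximate $P^\circ$. From now on $(w,\ell,s)$ denotes its parameters. We try all $O(1/\eta)$ values of $w$.

**Moment estimation.** For independent centered matrices $Z_k$ with at most $N$ rows and columns, [24] gives
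$$\mathbb E\Big\|\sum_kZ_k\Big\|\lesssim\sqrt{\sigma^2\log 2N}+\log(2N)\big(\mathbb E\max_k\|Z_k\|^2\big)^{1/2},$$
where $\sigma^2=\max(\|\sum_k\mathbb EZ_kZ_k^T\|,\|\sum_k\mathbb EZ_k^TZ_k\|)$ and the norms are operator norms.

Let $Y$ be the flattening of $H_m(X)$ for $m\in\{3,4\}$, so that $N\le d^2$. For unit $A$, summing (10) over an orthonormal basis of quadratic forms $B$ gives
$$\mathbb E\|YA\|^2=\sum_B\mathbb E\langle H_m,AB\rangle^2\lesssim d^2.$$
The same bound holds for $Y^T$. By (10) and hypercontractivity, $\|Y\|_F^2$ has $L^k$ norm $O(d^4k^4)$. Taking $k=\log n$ bounds the expected maximum of $n$ copies by $O(d^4\log^4n)$.

So the empirical moments $\hat F_m$ of the second batch satisfy
$$\mathbb E\|\hat F_m-F_m(P)\|_*\lesssim d\sqrt{\frac{\log n}{n}}+\frac{d^2\log^3n}{n}\lesssim\eta.$$
With probability $0.98$, both are within $\eta'=C\eta$ of $F_m(P^\circ)$ in $\|\cdot\|_*$.

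**Inversion.** If $\max(\|\ell\|^2,\|s\|)\le\eta^2$, the pair $((1-w)\varphi,w\varphi)$ has error $O(\eta)$, and we include it in the list. Otherwise, by trying $O(\log(1/\eta))$ values, we may assume that we know $\rho\lesssim1$ with $\rho/2\le\max(\|\ell\|^2,\|s\|)\le\rho$.

Apply Proposition 1 to $(\ell/\sqrt\rho,\,s/\rho)$, with
$$\hat T_m=\frac{\hat F_m}{u\rho^{m/2}},\qquad\xi=\frac{\eta'}{u\rho^{3/2}},\qquad\theta=\max\Big(\xi,\frac{\eta'}{u\rho^2}\Big).$$
Since $\xi\gtrsim\eta$, the list has size $\eta^{-O(1)}$. Put $\bar\theta=\min(\theta,1)$ and undo the scaling. One listed pair satisfies
$$\|\hat\ell-\ell\|\lesssim\bar\theta\sqrt\rho,\qquad\|\hat s-s\|\lesssim\bar\theta\rho,\qquad u\|\hat\ell\hat s-\ell s\|\lesssim\eta,\tag{11}$$
and we have $w\bar\theta\rho^2\lesssim\eta$.

Let $Q$ be the mixture that (4) assigns to $(w,\hat\ell,\hat s)$. Its forms $L_2$ and $R_2$ have errors $O(\bar\theta\sqrt\rho)$ and $O(\bar\theta\rho)$. The bounds for $L_1$ and $R_1$ are smaller by a factor $w$. Fix a small constant $\rho_0$.

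*If $\rho\ge\rho_0$,* then $\bar\theta\lesssim\eta/w$. The light component has parameter error $O(\eta/w)$, and the heavy one has parameter error $O(\eta)$. By (9) and Lemma 1, both weighted components have $L^1$ error $O(\eta)$. This gives both claims of the theorem.

*If $\rho<\rho_0$,* we use (2). The terms with $m\le2$ vanish, and $\|F_3(Q)-F_3(P^\circ)\|\lesssim\eta$ by (11). For $m\ge4$, use $m!\le3^m(m-2j)!\,j!^2$, and change one factor at a time in (1). This gives
$$\sqrt{m!}\,\|F_m(Q)-F_m(P^\circ)\|\le w\bar\theta\,(C\rho)^{m/2}.$$
For small $\rho_0$ these bounds sum to $O(w\bar\theta\rho^2)=O(\eta)$. Hence $\|Q-P^\circ\|_1\lesssim\eta$. In this case $\|p_1-p_2\|_1\lesssim\sqrt{\rho_0}+\eta$, so $P_e>1/4$ and the second claim is vacuous. ∎

### A.5 Proof of Theorem 3

We may assume that $\epsilon$ is below a small constant. We show that one pass through Steps 1–5 produces a candidate within $O(\epsilon\log^{3/2}(1/\epsilon))$ of $P$, with probability at least $0.9$.

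If $w<\epsilon$, then with probability $0.99$ the sample in Step 5 is a $2\epsilon$-corrupted sample of $p_1$. Since $d_{\rm TV}(P,p_1)\le\epsilon$, the robust estimator supplies the candidate. Assume from now on that $w\ge\epsilon$.

**Initial coordinates.** We have $nw_i\ge Cd$. So with probability $0.99$, the two unobserved classes of the first batch have empirical parameters satisfying
$$\hat w_i\asymp w_i,\qquad\hat\Sigma_i\asymp\Sigma_i,\qquad(\hat\mu_i-\mu_i)(\hat\mu_i-\mu_i)^T\preceq\Sigma_i.$$
The empirical covariance of the batch is
$$\sum_i\hat w_i\hat\Sigma_i+\hat w_1\hat w_2(\hat\mu_2-\hat\mu_1)(\hat\mu_2-\hat\mu_1)^T.$$
Since $w_1w_2(\Sigma_1+\Sigma_2)\preceq\sum_iw_i\Sigma_i$, it is within a constant factor of $\operatorname{Cov}(P)$.

After Step 1 we therefore have $\operatorname{Cov}(P)\asymp I$, $\Sigma_i\preceq(C/\epsilon)I$ and $\|\mu_2-\mu_1\|^2\lesssim1/\epsilon$. By the choice of $\tau_0$, level $0$ satisfies Condition 1 with $K=2$.

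**Adjacent levels.** Let $J^*=J+1$ if both $\Sigma_i\succeq\tau_JI$, and let $J^*=J$ otherwise. For $j<J^*$,
$$\Sigma_i+\tau_{j+1}I\succeq\tfrac12(\Sigma_i+\tau_jI).\tag{12}$$
This has two consequences. First, the constant in Condition 1 at most doubles from level $j$ to level $j+1$. Second, the subtraction in Step 3 at most doubles item 3 of Lemma 1. So when $\operatorname{err}\le cw$, it multiplies $\operatorname{err}$ by at most an absolute constant $C_0$.

Let $P_e^{(j)}$ be the Bayes error at level $j$. It is nonincreasing in $j$ by the data processing inequality.

**Choice of constants.** With $C$ from Theorem 1, fix $c_0\le1/4$ such that $CC_0(2c_0)^{1/4}\le1/2$. For any two Gaussians,
$$2P_e\le\int\sqrt{p_1p_2}=\exp\big(-\tfrac18\|\bar\Sigma^{-1/2}(\mu_2-\mu_1)\|^2\big)\prod_k(1-x_k^2)^{1/4},\tag{13}$$
where the $x_k$ are the eigenvalues of $\frac12\bar\Sigma^{-1/2}(\Sigma_2-\Sigma_1)\bar\Sigma^{-1/2}$. So $P_e>c_0$ implies Condition 1 with an absolute constant $K_0\ge2$.

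We run Theorem 2 with $K=2K_0$ and set $A=\max(C_K,2C)$. Finally, we take the constant in $\eta=c\epsilon$ so small that $C_0A\eta/\epsilon\le c_0$, and that all the smallness hypotheses above hold for errors up to $C_0A\eta$.

**Nearly singular components.** Suppose $J^*=J$, and project onto a unit vector along which one $\Sigma_i$ has variance below $\tau_J$. At level $J$, let $\sigma$ be the sum of the two projected variances and let $m$ be the gap between the projected means. One of these variances is at most $2\tau_J$. Also $\sigma+m^2\gtrsim1$, because $\operatorname{Cov}(P)\asymp I$. Data processing and the one-dimensional case of (13) give
$$P_e^{(J)}\lesssim(\tau_J/\sigma)^{1/4}e^{-m^2/(4\sigma)}\lesssim\tau_J^{1/4}.\tag{14}$$

**Annealing.** Suppose first that $P_e^{(J^*)}>c_0$. Then (14) forces $J^*=J+1$. So $P$ itself satisfies Condition 1, and Step 2 supplies the candidate.

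Otherwise, let $j^*\le J^*$ be the first level with $P_e^{(j^*)}\le c_0$. Either $j^*=0$, or the previous level satisfies Condition 1 with $K_0$. By (12), level $j^*$ satisfies it with $K$. Theorem 2 then gives a pair with $\operatorname{err}\le A\eta$ at that level.

Follow this pair through Step 3. At each level it is independent of the new batch. If its error at a level $j<J^*$ is at most $A\eta$, then Theorem 1 bounds its error at level $j+1$ by
$$C(2c_0)^{1/4}C_0A\eta+C\eta\le A\eta.$$
Since $J=O(\log n)$, the total failure probability of these updates is $O(Jd^2/(n\eta^2))\le0.01$. The pair thus reaches level $J^*$ with error at most $A\eta$. If $J^*=J+1$, it is the required candidate.

**Labeling.** It remains to treat $J^*=J$. Let $p_i$ now denote the components at level $J$, and let $q_i$ be their normalized estimates. By Lemma 1 and Cauchy–Schwarz, every event $B$ satisfies $p_i(B)\le2\sqrt{q_i(B)}$ and $q_i(B)\le2\sqrt{p_i(B)}$. Hence
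$$\int\min(q_1,q_2)\le q_1(p_1<p_2)+q_2(p_2\le p_1)\lesssim\big(P_e^{(J)}\big)^{1/2}.$$
The rule in Step 4 therefore mislabels a point with probability $O((P_e^{(J)})^{1/4})$. By (14), this is $O(\tau_J^{1/16})=O(n^{-2})$.

With probability $0.99$, all $n$ labels are correct. Also with probability $0.99$, the empirical parameters of the true classes make item 3 of Lemma 1 at most
$$O\big(n^{-1/2}+w_i\,d/\sqrt{nw_i}\big)=O(\eta).$$
So Step 4 supplies the candidate.

**Selection.** Normalizing a good candidate changes it by $O(\eta)$. One pass uses $O(\log n)$ batches besides the sample in Step 5, and it produces $\mathrm{poly}(d,1/\epsilon)$ candidates in polynomial time. After $O(\log(1/\delta))$ passes, a good candidate is present with probability at least $1-\delta/2$.

With probability at least $1-\delta/2$, the tournament then returns a mixture within $O(\epsilon\log^{3/2}(1/\epsilon))$ of $P$. Reducing $\epsilon$ by a polylogarithmic factor proves the theorem. ∎
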